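# A Short Proof of the Fractality of Polar and Reed-Muller Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geiger showed that, at infinite blocklength, the index sets of polar and Reed-Muller codes are quasi self-similar subsets of the unit interval, and he studied their measure and dimension. We give a shorter proof. For polar codes, self-similarity comes from using twice that conditioning reduces entropy, in place of the theory of channel degradation. The argument covers every binary-input discrete memoryless channel whose symmetric capacity lies strictly between zero and one, whether or not the channel is symmetric. The results on denseness, Lebesgue measure and Hausdorff dimension are proved as well, without citing the polarization theorem or Eggleston's theorem.

**Index Terms.** Polar codes, Reed-Muller codes, self-similarity, conditional entropy, Hausdorff dimension

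## I. Introduction

The rows of the Kronecker power $F^{\otimes n}$, where

$$F=\begin{bmatrix}1&0\\1&1\end{bmatrix},$$

are indexed by the binary words of length $n$. A polar code [1] keeps the rows whose synthetic channels are reliable, and a Reed-Muller code keeps the rows of large Hamming weight. Geiger [2] let $n$ grow and read each infinite index as a point of $[0,1]$. This gives the sets $\mathcal G$ and $\mathcal B$ of good and bad channels, and the sets $\mathcal H(\rho)$ of heavy channels. His main result is that these sets are fractal: they are quasi self-similar [2, Props. 7 and 11], and they have the denseness, measure and dimension properties in [2, Props. 4–6 and 8–10, Cor. 1].

We reprove all of these statements, with the endpoints $0$ and $1$ corrected in two of them (Propositions 1 and 5). Some come out stronger. Both self-similarity inclusions for $\mathcal G$ hold without channel symmetry, the non-dyadic bad channels are dense for non-erasure channels too, and the lower bound on the dimension of $\mathcal H(\rho)$ is an equality.

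Self-similarity of $\mathcal G$ rests on an inequality: inserting a one into an index cannot lower the capacity, and inserting a zero cannot raise it. In [2], and in the partial orders of Bardet et al. [3] and Schürch [4], such comparisons are obtained by degradation. The proof in [2] constructs two degrading channels, one of which needs symmetry. It then carries the comparison through all later transforms by a lemma of Korada [5]. For asymmetric channels the inequality follows from Alsan's symmetric convex order [6, Thm. 1 and Cor. 2], which again requires a preservation theorem.

The inequality is therefore known, and our contribution is a direct route to it. We treat all later transforms together as one linear map, so that no order on channels has to be introduced or preserved. The closest earlier argument is the proof of the interlacing property by Abbe and Ye [7, Sec. IV]. They compare conditional entropies on two copies of a block, for symmetric channels and the Reed-Muller decoding order.

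We use the following notation. Let $\Omega=\{0,1\}^\infty$ carry the fair-coin measure $\mathbb P$, write $b^n=b_1\cdots b_n$, and put

$$f(b)=\sum_{n\ge1}b_n2^{-n}.$$

Let $\mathbb D$ be the set of dyadic rationals in $[0,1]$. Points outside $\mathbb D$ have a unique binary expansion. A point of $\mathbb D\cap(0,1)$ has two, one ending in ones and one ending in zeros. For a finite word $u$, let $J_u=f(u\Omega)$, a closed interval of length $2^{-|u|}$. Under Lebesgue measure $\lambda$ the digits are independent fair bits. Hence, for every Borel set $A\subset\Omega$, the set $f(A)$ is Borel and

$$\lambda(f(A)\cap J_u)=2^{-|u|}\,\mathbb P\{a: ua\in A\}.\tag{1}$$

We write $d(\cdot)$ for Hausdorff dimension and $h_2$ for the binary entropy function. Logarithms are to base two.

## II. Preliminaries for Polar Codes

We describe a binary-input discrete memoryless channel $V$ by a pair $(X,Y)$, where $X$ is a uniform input bit and $Y$ is the output. Its symmetric capacity is $I(V)=1-H(X\mid Y)$. With $(X',Y')$ an independent copy and addition modulo two, the polar transforms [1] are

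$$V^0:\ X+X'\to(Y,Y'),\qquad V^1:\ X'\to(Y,Y',X+X').$$

For a word $a$, we obtain $V^a$ by applying these transforms from left to right. Thus $V^{ua}=(V^u)^a$.

**Lemma 1 (Inserting a Digit).** *For every $V$ and every finite word $a$,*

$$I(V^{0a})\le I(V^a)\le I(V^{1a}).$$

*Proof.* Here let $(X,Y)$ denote a block of $N=2^{|a|}$ independent uses of $V$. There are linear maps $\ell$ and $M$ on $\mathbb F_2^N$, depending only on $a$, such that $V^a$ is the channel

$$\ell X\to(MX,Y).$$

Indeed, this is true for the empty word, and each transform only takes two copies, adds their input bits, and possibly appends the sum to the output.

Let $(X',Y')$ be an independent copy of the block. Forming $N$ uses of $V^0$ and of $V^1$ coordinatewise, and applying the same $\ell$ and $M$ to them, we get

$$
\begin{aligned}
1-I(V^{1a})&=H(\ell X'\mid MX',\,Y,\,Y',\,X+X')\\
&\le H(\ell X'\mid MX',\,Y')\;=\;1-I(V^a)\\
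&=H\big(\ell(X+X')\mid M(X+X'),\,Y,\,Y',\,X\big)\\
&\le H\big(\ell(X+X')\mid M(X+X'),\,Y,\,Y'\big)\;=\;1-I(V^{0a}).
\end{aligned}
$$

Both inequalities drop conditioning. For the third line, linearity lets us subtract $\ell X$ and $MX$ once $X$ is given. After that, $(X,Y)$ can be discarded because it is independent of $(X',Y')$. ∎

**Example 1.** Let $V(0|0)=1$ and $V(0|1)=V(1|1)=1/2$. The inequality $V(y|1)\ge V(y|0)/2$ holds for all $y$, and it survives any processing of the output. However, the output $(1,1)$ of $V^0$ is possible under input $0$ and impossible under input $1$. So $V^0$ is not degraded with respect to $V$, although Lemma 1 applies.

We also need the familiar fact that each transform moves the capacity by a definite amount (cf. [1], [8]). We derive it from the multiplicativity of the bias, as used in [6]. The function $\varphi(t)=1-h_2((1-t)/2)$ is a convex increasing bijection of $[0,1]$. Therefore

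$$\delta(t)=t\,\big(1-\varphi^{-1}(t)\big)$$

is continuous on $[0,1]$ and positive on $(0,1)$.

**Lemma 2 (One Step).** *If $0<I(V)<1$, then $I(V^0)>0$, $I(V^1)<1$, and*

$$I(V^1)-I(V)=I(V)-I(V^0)\ge\delta(I(V)).$$

*Proof.* The equality is the chain rule for $H(X+X',X'\mid Y,Y')=2H(X\mid Y)$.

Let $D=|\mathbb E[(-1)^X\mid Y]|$, so that $I(V)=\mathbb E\varphi(D)$, and define $D'$ likewise. The corresponding quantity for $V^0$ is $DD'$. Convexity with $\varphi(0)=0$, and then Jensen's inequality, give

$$I(V^0)=\mathbb E\varphi(DD')\le \mathbb E[D']\,\mathbb E\varphi(D)\le\varphi^{-1}(I(V))\,I(V).$$

Since $I(V)>0$, we have $DD'>0$ with positive probability, so $I(V^0)>0$. Since $I(V)<1$, the event $\{D<1,\ D'<1\}$ has positive probability. On it, all four values of $(X,X')$ remain possible given $(Y,Y')$, so revealing $X+X'$ does not determine $X'$. Thus $I(V^1)<1$. ∎

From now on, fix a channel $W$ with $0<I(W)<1$. By Lemma 2, $0<I(W^u)<1$ for every word $u$. Moreover, for every $b\in\Omega$,

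$$\text{if } I(W^{b^n}) \text{ converges, then its limit is } 0 \text{ or } 1.\tag{2}$$

This holds because the increments tend to zero, which forces $\delta$ to vanish at the limit.

**Definition 1 (Good and Bad Channels [2]).** A sequence $b$ is *good* if $I(W^{b^n})\to1$, and *bad* if $I(W^{b^n})\to0$. The sets $\mathcal G$ and $\mathcal B$ are the images under $f$ of the good and of the bad sequences.

## III. Properties of the Sets $\mathcal G$ and $\mathcal B$

**Proposition 1.** *Every sequence ending in ones is good, and every sequence ending in zeros is bad. Consequently, $\mathcal G\cap\mathcal B=\mathbb D\cap(0,1)$.*

*Proof.* See Appendix A. ∎

In [2, Prop. 4] the intersection is given as $\mathbb D$. The endpoints must be removed, since each has only one expansion: $0$ is only bad and $1$ is only good.

**Proposition 2.** *The sets $\mathcal G$ and $\mathcal B$ are Borel. For every word $u$,*

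$$\lambda(\mathcal G\cap J_u)=2^{-|u|}I(W^u),\qquad \lambda(\mathcal B\cap J_u)=2^{-|u|}\big(1-I(W^u)\big).$$

*In particular, $\lambda(\mathcal G)=I(W)$ and $\lambda(\mathcal B)=1-I(W)$.*

*Proof.* See Appendix B. ∎

Both measures are positive for every $u$. Since $\mathbb D$ is a null set, and a set of positive measure has dimension one, we obtain the following.

**Corollary 1.** *The sets $\mathcal G\setminus\mathbb D$ and $\mathcal B\setminus\mathbb D$ are dense in $[0,1]$. The sets $\mathcal G$ and $\mathcal B$ have Hausdorff and box-counting dimension one.*

We turn to the main statement.

**Definition 2 (Quasi Self-Similarity [2]).** For $S\subset[0,1]$, let $S_n(k)=S\cap[(k-1)2^{-n},k2^{-n}]$. The set $S$ is *quasi self-similar* if, for all $n\ge0$ and $1\le k\le2^n$,

$$2S_{n+1}(2k-1)-(k-1)2^{-n}\ \subset\ S_n(k)\ \subset\ 2S_{n+1}(2k)-k2^{-n}.\tag{3}$$

One criterion, which isolates the digit calculation of [2, App. F], serves both families of codes.

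**Lemma 3.** *Suppose that $A\subset\Omega$ contains every sequence ending in ones, and that*

$$u0a\in A\ \Rightarrow\ ua\in A\ \Rightarrow\ u1a\in A\tag{4}$$

*for all words $u$ and all $a\in\Omega$. Then $S=f(A)$ is quasi self-similar.*

*Proof.* Let $J_u=[\alpha,\beta]$ be the interval in the definition of $S_n(k)$. Then (3) says that $x\mapsto2x-\alpha$ sends $S\cap J_{u0}$ into $S$, and that $x\mapsto(x+\beta)/2$ sends $S\cap J_u$ into $S$. These maps act by $f(u0a)\mapsto f(ua)$ and $f(ua)\mapsto f(u1a)$, so (4) settles all points with a unique expansion. A dyadic point is either fixed or sent to a larger dyadic point, and all positive dyadic points lie in $S$. ∎

**Proposition 3.** *For every $W$ with $0<I(W)<1$, the sets $\mathcal G$ and $1-\mathcal B$ are quasi self-similar.*

*Proof.* See Appendix C. ∎

For $\mathcal B$ itself, this is (3) with both inclusions reversed. The inclusions for $\mathcal G$ are always strict, because by Proposition 2 the three sets in (3) have measures $2^{-n}I(W^{u0})<2^{-n}I(W^u)<2^{-n}I(W^{u1})$.

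For completeness, we also recover the threshold statements [2, Props. 2 and 3], on which nothing else here depends. Let

$$Z(V)=\sum_y\sqrt{V(y|0)V(y|1)},\qquad g_0(z)=2z-z^2,\qquad g_1(z)=z^2,$$

and put $p_{b^n}=g_{b_n}\circ\cdots\circ g_{b_1}$. Say that $x=f(b)\notin\mathbb D$ has *threshold* $\vartheta(x)\in[0,1]$ if $p_{b^n}(z)\to0$ for $0\le z<\vartheta(x)$ and $p_{b^n}(z)\to1$ for $\vartheta(x)<z\le1$.

**Proposition 4.** *Almost every $x$ has a threshold. If $x\notin\mathbb D$ has one, then $\vartheta(1-x)=1-\vartheta(x)$, and $Z(W)<\vartheta(x)$ implies $x\in\mathcal G$. If, in addition, $W$ is a binary erasure channel (BEC), then $Z(W)>\vartheta(x)$ implies $x\in\mathcal B$.*

*Proof.* See Appendix D. ∎

## IV. Preliminaries for Reed-Muller Codes

Let $w(u)$ be the number of ones in the word $u$. The two rows of $F$ have weights $1$ and $2$, and weights multiply under Kronecker products. So the row of $F^{\otimes n}$ with index $b^n$ has weight $2^{w(b^n)}$. For $\rho\in[0,1]$, we compare this weight with $2^{\rho n}$ through

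$$s_\rho(b)=\liminf_{n\to\infty}\big(w(b^n)-\rho n\big)\in[-\infty,\infty].$$

**Definition 3 (Heavy Channels [2]).** $\mathcal H(\rho)=f(\{b:s_\rho(b)\ge0\})$.

The sets $\mathcal H(\rho)$ are Borel and decrease with $\rho$, from $\mathcal H(0)=[0,1]$ to $\mathcal H(1)=\{1\}$.

## V. Properties of the Set $\mathcal H$

If $\rho<1$, then $s_\rho=+\infty$ on every sequence ending in ones. This proves the first property.

**Proposition 5.** *For $0\le\rho<1$, we have $\mathbb D\setminus\{0\}\subset\mathcal H(\rho)$. In particular, $\mathcal H(\rho)$ is dense in $[0,1]$.*

The point $0$, which is included in [2, Prop. 8], is heavy only for $\rho=0$.

**Proposition 6.** *We have $\lambda(\mathcal H(\rho))=1$ for $\rho<1/2$, and $\lambda(\mathcal H(\rho))=0$ for $\rho\ge1/2$.*

*Proof.* See Appendix E. ∎

**Proposition 7.** *We have $d(\mathcal H(\rho))=1$ for $\rho\le1/2$, and $d(\mathcal H(\rho))=h_2(\rho)$ for $\rho>1/2$.*

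*Proof.* See Appendix F. ∎

For $\rho>1/2$, only the lower bound is stated in [2]. The exact value is an instance of the classical results of Besicovitch [9] and Eggleston [10] on digit frequencies. We prove it by counting words.

**Proposition 8.** *For every $\rho\in[0,1]$, the set $\mathcal H(\rho)$ is quasi self-similar.*

*Proof.* See Appendix G. ∎

## VI. Discussion & Outlook

The proof is shorter than the one in [2] in three places.

1. For self-similarity, the chain of entropies in Lemma 1 replaces the degrading channels, the preservation of degradation under polarization, and the separate treatment of symmetric channels.
2. For the dyadic points and for denseness, monotone convergence and the measure formula on $J_u$ suffice. They replace a chain of degradations and two constructions of periodic expansions with polynomial estimates.
3. For heavy channels, a stopped random walk replaces the enumeration of zero crossings, and a Cantor set replaces Eggleston's theorem.

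Apart from textbook facts on entropy, probability and binomial coefficients, the only imported results are Arıkan's relations for $Z$ and for the BEC. They are used only for Proposition 4.

Lemma 1 uses nothing about the later transforms except that they are linear and do not depend on the channel. It may therefore be useful for other kernels, which we have not pursued.

## Appendix A: Proof of Proposition 1

By Lemma 2, the capacities $I(W^{u1\cdots1})$ increase from the positive value $I(W^u)$. They converge, and by (2) the limit is $1$. Likewise, the capacities $I(W^{u0\cdots0})$ decrease from $I(W^u)<1$, so their limit is $0$. Every point of $\mathbb D\cap(0,1)$ is thus both good and bad. Every other point has a single expansion and cannot be both. ∎

## Appendix B: Proof of Proposition 2

This is Arıkan's martingale argument [1], started at $W^u$. The good and the bad sequences form Borel sets, since they are defined by limits of functions of finitely many digits. By the equality in Lemma 2, $I(W^{ua^n})$ is a bounded martingale when $a$ has law $\mathbb P$. It converges almost surely to a limit with mean $I(W^u)$, and by (2) this limit is $0$ or $1$. Hence $ua$ is good with probability $I(W^u)$ and bad with probability $1-I(W^u)$. Now apply (1). ∎

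## Appendix C: Proof of Proposition 3

Lemma 1 with $V=W^u$ gives, for all $a\in\Omega$ and all $m$,

$$I(W^{u0a^m})\le I(W^{ua^m})\le I(W^{u1a^m}).$$

Letting $m\to\infty$ shows that the good sequences satisfy (4). So do the bad sequences after exchanging the digits $0$ and $1$, an operation that replaces $f$ by $1-f$. By Proposition 1, both sets contain every sequence ending in ones. Lemma 3 applies. ∎

## Appendix D: Proof of Proposition 4

We use the following facts from [1, Props. 1, 5 and 6]. Every $V$ satisfies $Z(V^c)\le g_c(Z(V))$ for $c\in\{0,1\}$, and $I(V)\ge1-\log(1+Z(V))$. If $V$ is a BEC with erasure probability $z$, then $Z(V)=1-I(V)=z$, and $V^c$ is equivalent to a BEC with erasure probability $g_c(z)$.

The existence of thresholds is due to Hassani, Alishahi and Urbanke [11, Lem. 11], and it follows quickly from Proposition 2. Apply that proposition to all BECs with rational $z\in(0,1)$. For almost every $b$, the sequence $p_{b^n}(z)$ tends to $0$ or $1$ for all these $z$ at once. Each $p_{b^n}$ is increasing. So the supremum of the rational $z$ with limit $0$, taken as $0$ if there are none, is a threshold.

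The two implications follow from $Z(W^{b^n})\le p_{b^n}(Z(W))$, which is an equality for a BEC. Finally, as in [2], the identity $g_{1-c}(1-z)=1-g_c(z)$ shows that exchanging the digits replaces $\vartheta$ by $1-\vartheta$. ∎

## Appendix E: Proof of Proposition 6

For $\rho<1/2$, the strong law of large numbers gives $s_\rho=+\infty$ almost surely.

For $\rho\ge1/2$, it suffices to show that the simple random walk $2w(b^n)-n$ is almost surely unbounded below. Stop the walk when it first reaches $-K$, where $K$ is a positive integer. The stopped walk is a martingale bounded below, so it converges almost surely. It moves by $\pm1$ until it is stopped, so it is almost surely stopped. This holds for every $K$, and thus $s_\rho\le s_{1/2}=-\infty$ almost surely. ∎

## Appendix F: Proof of Proposition 7

The case $\rho<1/2$ follows from Proposition 6, and $\mathcal H(1)$ is a single point. Let $1/2\le\rho<1$. We use the standard estimate [12, Ch. 11]

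$$\frac{2^{m h_2(j/m)}}{m+1}\le\binom mj\le2^{m h_2(j/m)}.\tag{5}$$

*Lower bound.* Take $m$ large, and put

$$j=\lfloor\rho m\rfloor+1<m,\qquad q=\binom mj,\qquad \sigma=\frac{\log q}{m}.$$

Every concatenation of words of length $m$ and weight $j$ has $s_\rho=+\infty$. These concatenations therefore form a Cantor set inside $\mathcal H(\rho)$, to which we apply the usual mass distribution argument [13, Ch. 4].

Choose the words independently and uniformly, and let $\mu$ be the law of the resulting point. An interval of length $r$, with $2^{-m(i+1)}\le r<2^{-mi}$, meets at most two intervals $J_u$ with $|u|=mi$. Its $\mu$-measure is thus at most $2q^{-i}\le2q\,r^\sigma$. Any countable cover of $\mathcal H(\rho)$ by intervals of lengths $r_1,r_2,\ldots\in(0,1)$ then satisfies $\sum_t r_t^\sigma\ge1/(2q)$. Hence $d(\mathcal H(\rho))\ge\sigma$, and $\sigma\to h_2(\rho)$ as $m\to\infty$ by (5). This also settles $\rho=1/2$.

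*Upper bound.* Let $1/2<\tau<\rho$. If $s_\rho(b)\ge0$, then $w(b^n)\ge\tau n$ for all large $n$. So for every $n_0$, the intervals $J_u$ with $|u|\ge n_0$ and $w(u)\ge\tau|u|$ cover $\mathcal H(\rho)$. By (5), the $\gamma$-th powers of their lengths sum to at most

$$\sum_{n\ge n_0}(n+1)\,2^{n(h_2(\tau)-\gamma)}.$$

For $\gamma>h_2(\tau)$, this tends to zero as $n_0\to\infty$. Thus $d(\mathcal H(\rho))\le h_2(\tau)$. Let $\tau\uparrow\rho$. ∎

## Appendix G: Proof of Proposition 8

As in [2], inserting a digit $c$ shifts $s_\rho$ by a constant:

$$s_\rho(uca)=s_\rho(ua)+c-\rho.$$

Since $-\rho\le0\le1-\rho$, the set $\{b:s_\rho(b)\ge0\}$ satisfies (4). For $\rho<1$ it contains every sequence ending in ones, so Lemma 3 applies. For $\mathcal H(1)=\{1\}$, the inclusions (3) are immediate. ∎
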